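# Online Learning of the Kalman Filter with Optimal Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction for an unknown, partially observed, non-explosive linear system with Gaussian noise. Known finite-sample bounds on the regret against the Kalman filter grow like a power of $\log N$, where $N$ is the number of observations. We give a polynomial-time algorithm, with no tuning parameters, whose regret is with high probability at most
$$(1+o(1))\,\sigma^2\,m\Big(2n+\sum_i\kappa_i^2\Big)\log N .$$
Here $n$ and $m$ are the state and output dimensions, $\sigma^2$ is the norm of the innovation covariance, and the $\kappa_i$ are the sizes of the Jordan blocks on the unit circle. The bound has a finite-sample form that holds for all $N$ simultaneously. We also prove lower bounds for systems with isotropic innovations. For stable systems the leading constant is exactly optimal. For a general non-explosive system it is optimal up to a factor $1-m_1/m$, where $m_1$ outputs suffice to observe the state. In particular, the coefficient of $\log N$ for a chain of $\kappa$ integrators with at least two outputs is quadratic in $\kappa$.

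## 1 Introduction

The Kalman filter is the best mean-square predictor for a known linear Gaussian system. When the system is unknown, a predictor has to be learned from the trajectory it is predicting, and its regret measures the cost of that learning.

Tsiamis and Pappas (2020) showed that this cost is $\mathrm{poly}\log N$ for every non-explosive system. They regress each observation on a window of $\beta\log N$ earlier ones. This requires learning order $\log N$ coefficients, although the filter has at most $2nm$ free parameters. The choice of $\beta$ also requires knowledge of the system, and the factor in front of the logarithms can be exponential in the size of a Jordan block. They ask whether that exponential dependence is avoidable.

In this paper we determine the rate and, in the cases described below, the leading constant. Our contributions are as follows.

**A single logarithm.** For every non-explosive system we obtain regret $\sigma^2\nu\log N+o(\log N)$, where $\nu=m(2n+\sum_i\kappa_i^2)$. The number $\nu$ does not involve the stability margin of the system or of its filter, any condition number, or the coefficients of the minimal polynomial.

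**No prior knowledge.** The algorithm is not given the order, the noise level, the horizon or the decay rate of the filter. It solves only linear least-squares problems.

**Optimality.** For almost every stable system with isotropic innovations, no predictor has a smaller leading constant.

**The cost of long chains.** For a chain of $\kappa$ integrators with $m$ outputs, the best coefficient of $\sigma^2\log N$ lies between $(m-1)\kappa(\kappa+1)$ and $m\kappa(\kappa+2)$. This answers the question above for the leading term.

### 1.1 Related work

Polylogarithmic regret was proved by Tsiamis and Pappas (2020), Ghai et al. (2020) and Rashidinejad et al. (2020). The best finite-sample rate we know for the present problem is the $O(\log^3N)$ of Qian and Zheng (2025). More recently, Ye et al. (2026) obtained $O(\log^4N)$ for stable systems by gradient descent. Pai and Zheng (2026) obtained $O(\log^2N)$ under bounded nonstochastic noise, given either a model or spectral information such as real eigenvalues.

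A single logarithm appears in classical asymptotic results for narrower settings. These include finite autoregressions with unit roots (Wei, 1987), where squared multiplicities already occur in the constant. They also include ARMAX and stationary ARMA models of known orders (Lai and Ying, 1991; Gerencsér, 1994). Our bound is non-asymptotic and covers hidden states, several outputs, unknown order and arbitrary unit roots together.

Our lower bounds use the volume argument of Rissanen (1984); see Ploberger and Phillips (2003) for nonstationary models. The stable case is a version of Rissanen's bound, and we include its proof to certify our constant.

Several ingredients of the algorithm and its analysis are borrowed:

- Following a long autoregression by a short, filtered regression is the idea of Hannan and Rissanen (1982).
- Least squares with a hint extends the forecaster of Vovk (2001) and Azoury and Warmuth (2001). It is used by Jacobsen and Cutkosky (2024) and by Pai and Zheng (2026).
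- We aggregate by Prod with multiple learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), rescaling gradients as in Cutkosky (2019).
- We control leverage through multiples of the characteristic polynomial, as do Ghai et al. (2020). We prove excitation by a small-ball argument, as do Simchowitz et al. (2018).

The observation that joins these ingredients is that the denominator of the filter is needed only to accuracy $1/\mathrm{poly}\log N$. It can therefore be guessed, together with the model structure, using $O(\log\log N)$ bits.

**Paper organization.** Section 2 states the problem and Section 3 the algorithm. Section 4 contains the two theorems and the lemmas behind the upper bound. Sections 5 and 6 give extensions and open questions. The theorems are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $M^*$ for the conjugate transpose. The letter $c$ denotes a positive constant that depends only on the system and may change between occurrences. Signals vanish at times $t\le0$. The variable $z$ acts on signals as the delay, $(zy)_t=y_{t-1}$.

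## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and independent Gaussian white noises of covariances $Q$ and $R$. Let $\mathcal F_t=\sigma(y_1,\dots,y_t)$. A process is *predictable* if its value at time $t$ is $\mathcal F_{t-1}$-measurable. Let $\hat y_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$ be the Kalman prediction.

**Problem 1.** Without knowledge of the system, construct predictable $\tilde y_t$ for which
$$\mathcal R_N=\sum_{t=1}^N\|y_t-\tilde y_t\|^2-\sum_{t=1}^N\|y_t-\hat y_t\|^2$$
grows as slowly as possible.

### 2.1 Kalman Filter Background

Suppose that $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable and $R\succ0$. Then the equations
$$\bar R=CPC^*+R,\qquad K=APC^*\bar R^{-1},\qquad P=APA^*+Q-K\bar RK^* \tag{2}$$
have a unique solution $P\succ0$, and $F=A-KC$ satisfies $\rho(F)<1$ (Anderson and Moore, 2005). If $x_1\sim\mathcal N(0,P)$ is independent of the noises, the outputs obey
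$$\hat x_{t+1}=A\hat x_t+Ke_t,\qquad \hat y_t=C\hat x_t,\qquad y_t=\hat y_t+e_t,\qquad \hat x_1=0, \tag{3}$$
where the innovations $e_t$ are i.i.d. $\mathcal N(0,\bar R)$. We use only this representation.

**Assumption 1.** The outputs are generated by (3), with $(A,C)$ observable, $\rho(A)\le1$, $\rho(F)<1$ and $\bar R\succ0$.

The assumptions of Tsiamis and Pappas (2020) imply Assumption 1. Define
$$\sigma^2=\|\bar R\|,\qquad \chi=\sum_i\kappa_i^2,\qquad \nu=m(2n+\chi),$$
where the $\kappa_i$ are the sizes of the complex Jordan blocks of $A$ whose eigenvalues have modulus one. For stable systems, $\chi=0$.

## 3 Online Prediction Algorithm

The algorithm computes a rough prediction, refines it under a growing list of guesses, and combines the results.

**Pilot predictor.** Let $g_k=CF^{k-1}K$ and $G_p=[g_1\ \cdots\ g_p]$. For $2^{i-1}\le t<2^i$, put $p=p_t=i^2$ and
$$Z_s=\begin{bmatrix}y_{s-1}\\ \vdots\\ y_{s-p}\end{bmatrix},\quad V_{t-1}=I+\sum_{s<t}Z_sZ_s^*,\quad \tilde G_t=\sum_{s<t}y_sZ_s^*V_{t-1}^{-1},\quad h_t=\tilde G_tZ_t. \tag{4}$$
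This is the predictor of Tsiamis and Pappas with a longer window that needs no tuning. Its error is $\eta_t=h_t-\hat y_t$.

**Refinement.** A *structure* is a vector $\mathbf n=(n_1,\dots,n_m)$ of nonnegative integers. Let $\mathcal I$ be the set of triples $(a,b,k)$ with $1\le a,b\le m$, $0\le k<n_b$, and $(k,b)<(n_a,a)$ in lexicographic order. With $E_{ab}$ the matrix units, put
$$D_\alpha(z)=\sum_{(a,b,k)\in\mathcal I}\alpha_{abk}z^{n_a-k}E_{ab},\qquad B_\beta(z)=\sum_{a,b}\sum_{s=1}^{n_a}\beta_{abs}z^sE_{ab}.$$
Each of the vectors $\alpha,\beta$ has at most $m\sum_an_a$ entries. The matrix $D_\alpha(0)$ is strictly lower triangular, so $(I-D_\alpha)^{-1}$ is a causal filter that can be computed recursively.

A *candidate* consists of a structure, a guess $\hat\alpha$, and a learning rate $\gamma$. It defines predictable matrices $\Phi_t$ by
$$\Phi_t\theta=\big[(I-D_{\hat\alpha})^{-1}(B_\beta y+D_\omega h)\big]_t\qquad\text{for all }\theta=(\beta,\omega). \tag{5}$$
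Its prediction is
$$f_t=\Phi_tU_t^{-1}\Big(\sum_{s<t}\Phi_s^*y_s+\Phi_t^*h_t\Big),\qquad U_t=I+\sum_{s\le t}\Phi_s^*\Phi_s. \tag{6}$$
For $\mathbf n=0$ we set $f_t=h_t$ instead. Let
$$S_t=\max\{1,\ \|y_s-h_s\|:s<t\},$$
and let $\bar f_t$ be the projection of $f_t$ onto the ball with center $h_t$ and radius $1/S_t$.

**Enumeration.** Each integer $j\ge1$ encodes a candidate. Write $j$ in binary and delete the leading 1. From the remaining string read $n_1,\dots,n_m,k,d$ in unary, each as that many ones followed by a zero. Set $\gamma=2^{-k-3}$. Then read the entries of $\hat\alpha$, each with a sign bit and $d$ bits on either side of the binary point. Leftover bits are ignored. If the string runs out, take $\mathbf n=0$ and $\gamma=1/8$.

A candidate described by $b$ bits therefore has an index in $[2^{b'},2^{b'+1})$ for every $b'\ge b$.

**Algorithm 1.** For $t=1,2,\dots$:

1. Compute $h_t$.
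2. Activate candidate $t$ with weight $w_t^t=1/(t(t+1))$, and run its recursions on the stored data.
3. Predict
$$\tilde y_t=\frac{\sum_{j\le t}\gamma_jw_t^j\bar f_t^j}{\sum_{j\le t}\gamma_jw_t^j}.$$
4. Observe $y_t$. For each $j\le t$, set
$$r_t^j=\frac{S_t}{S_{t+1}}(y_t-\tilde y_t)^*(\bar f_t^j-\tilde y_t),\qquad w_{t+1}^j=w_t^j(1+\gamma_jr_t^j).$$

Candidate $j$ has at most $2m\log_2j$ regression parameters. Round $t$ therefore takes $t\,\mathrm{poly}(m,\log t)$ arithmetic operations.

## 4 Regret Analysis

**Theorem 1 (Regret for non-explosive systems).** Under Assumption 1 there is a constant $c$, depending only on the system, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies for all $N\ge3$
$$\mathcal R_N\le\sigma^2\nu\log N+c\sqrt{\ell_N\log N}+c\,\ell_N^{10},\qquad \ell_N=\log\log N+\log\frac e\delta .$$
In particular, $\limsup_N\mathcal R_N/\log N\le\sigma^2\nu$ almost surely.

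The constant $c$ depends on conditioning and on $\rho(F)$, and it may be exponential in $n$. We have not optimized the remainder, which can dominate at moderate horizons.

For the lower bounds, split $C$ into its first $m_1$ rows $C^{(1)}$ and its last $m_2=m-m_1\ge1$ rows $C^{(2)}$. Say that a parametrized family of systems *forces* $\mu$ if, for every predictor and Lebesgue-almost every parameter,
$$\liminf_{N\to\infty}\mathcal R_N/\log N\ge\sigma^2\mu\quad\text{almost surely}.$$

**Theorem 2 (Lower bounds).** Let $\bar R=\sigma^2I$.

(a) The family of all $(A,K,C)$ with $\rho(A)<1$ and $\rho(F)<1$ forces $2nm=\nu$.

(b) Fix an observable pair $(A,C^{(1)})$ with $\rho(A)\le1$. The family of all $(K,C^{(2)})$ with $(A,K)$ controllable and $\rho(F)<1$ forces
$$nm+m_2(n+\chi)\ \ge\ (1-m_1/m)\,\nu .$$

(c) Take a system (1) with $\rho(A)\le1$, $Q,R\succ0$, $(A,C^{(1)})$ observable and $(A,K)$ controllable. It belongs to a family of systems (1) that forces $m_2(n+\chi)$. The members share $A$, $C^{(1)}$ and $\bar R$, and are indexed by $C^{(2)}$ in an open set.

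Parts (a) and (b) concern the class (3), while (c) stays within the model with independent noises. Parts (b) and (c) hold even if the predictor knows $A$. For a chain of $\kappa$ integrators, $n=\kappa$, $\chi=\kappa^2$, and we may take $m_1=1$. Theorems 1 and 2(c) then give the two coefficients quoted in the introduction.

### 4.1 Regret analysis overview

Fix $\ell\ge1$ and write $\Lambda_t=\ell+\log t$. From now on, *with high probability* means with probability at least $1-ce^{-\ell}$. No constant depends on $\ell$.

**Pilot error.** The pilot has a polylogarithmic total error, and its individual errors tend to zero.

**Lemma 1.** There is a constant $c_1$ such that, with $t_1=e^{c_1\ell}$, the following hold with high probability.

(i) For all $t$, $\ \|e_t\|^2\le c\Lambda_t$ and $\sum_{s\le t}\|\eta_s\|^2\le c\Lambda_t^{10}$.

(ii) For $t\ge t_1$, $\ \|\tilde G_t-G_{p_t}\|^2\le c\Lambda_t^5/t$.

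(iii) For $t\ge t_1$, $\ \|\eta_t\|\le e^{-\ell}/S_t$.

**Bias of a candidate.** We use the classical echelon form (Hannan and Deistler, 1988).

**Lemma 2.** There are a structure with $\sum_an_a=n$ and vectors $\alpha,\beta$ such that $\hat y=D_\alpha\hat y+B_\beta y$. Moreover, $I-D_\alpha(z)$ is invertible for $|z|\le1$.

Fix these $\alpha,\beta$. By compactness there is $\epsilon_0>0$ such that
$$\sup_{|z|\le1}\|(I-D_{\hat\alpha}(z))^{-1}\|\le c\qquad\text{whenever }\|\hat\alpha-\alpha\|\le\epsilon_0.$$
By Parseval's identity, these filters have $\ell_2$ gain at most $c$. Call a candidate *good* if it has the structure of Lemma 2 and $\|\hat\alpha-\alpha\|\le\epsilon_0e^{-5\ell}$.

Since $(I-D_{\hat\alpha})\hat y=B_\beta y+D_{\alpha-\hat\alpha}(h-\eta)$, a good candidate satisfies
$$\hat y_t=\Phi_t\theta_\star+\xi_t,\qquad \theta_\star=(\beta,\alpha-\hat\alpha),\qquad \xi=-(I-D_{\hat\alpha})^{-1}D_{\alpha-\hat\alpha}\,\eta. \tag{7}$$
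The bias is thus a product of the guessing error and the pilot error. If $\log N\le e^\ell$, then $\Lambda_N\le2e^\ell$, and Lemma 1(i) gives
$$\sum_{t\le N}\|\xi_t\|^2\le ce^{-10\ell}\Lambda_N^{10}\le c. \tag{8}$$

**Regression term.** What remains is a regression with at most $2nm$ parameters.

**Lemma 3.** For a good candidate, with high probability, $\log\det U_N\le\nu\log N+c\ell$ whenever $\log N\le e^\ell$.

**Lemma 4.** Fix a good candidate and an integer $\tau\ge t_1$. With high probability, for all $N\ge\tau$ with $\log N\le e^\ell$,
$$\sum_{t=\tau}^N\big(\|y_t-\bar f_t\|^2-\|e_t\|^2\big)\le\sigma^2\nu\log N+c\sqrt{\ell\log N}+c\ell .$$

**Aggregation term.** The cost of competing with a candidate grows with the length of its description. For a good candidate, $O(\ell)$ bits suffice.

**Lemma 5.** Fix $j$ with $\gamma_j\le1/(9\sigma^2+12)$. With high probability, for all $N\ge j$,
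$$\sum_{t=j}^N\big(\|y_t-\tilde y_t\|^2-\|y_t-\bar f_t^j\|^2\big)\le\frac{2\log(j(j+1))}{\gamma_j}+c\sqrt{\log N}+c\ell^{10}.$$

## 5 Extensions

**Nearly linear time.** Fix an integer $d\ge1$ and activate candidate $j$ at round $j^d$, with the same initial weight. Lemma 5 holds with the same proof when its sum starts at $j^d$. In Appendix G the two breakpoints become $j_0^d$ and $j_1^d\le e^{cd\ell}$. Theorem 1 therefore holds with $c$ depending also on $d$. The first $N$ rounds then take $N^{1+1/d}\mathrm{poly}(m,\log N)$ operations in total.

**One output and independent noises.** For $m=1$, the constant $2n$ is also optimal within the stable systems (1). To see this, take such a system with $A$ invertible, $(A,C)$ observable and $Q,R\succ0$. The map $P\mapsto PC^*$ sends the symmetric matrices onto $\mathbb R^n$. Hence every nearby $(A',K',C')$ admits a symmetric $P'$ near $P$ with $A'P'C'^*=\sigma^2K'$. Solving (2) for $Q'$ and $R'$, with $\bar R=\sigma^2$, gives positive definite values by continuity. The systems (1) thus contain an open set of triples, to which Theorem 2(a) applies.

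**Explosive systems.** The condition $\rho(A)\le1$ cannot be dropped. In (3), take $m=n=C=1$, $A=a\in[2,3]$ and $K=a-\frac14$. Then $y_N-ay_{N-1}=e_N-e_{N-1}/4$, and $a^{-N}y_N$ converges almost surely to a nondegenerate Gaussian variable. Eventually the interval $\{a':|y_N-a'y_{N-1}|\le N\}$ contains $a$ and has length at most $(2/3)^N$. By Lemma H.1, every predictor has $\liminf\mathcal R_N/N>0$ almost surely, for almost every $a$.

## 6 Conclusion and Future Work

The Kalman filter of a non-explosive system can be learned in polynomial time, without tuning, at the optimal rate $\log N$. The leading coefficient in our bound depends only on the noise level, the dimensions and the Jordan structure on the unit circle.

Several questions remain. We have not found the exact constant for systems with unit roots or with non-isotropic innovations. In particular, our lower bounds do not show that the term $\chi$ is needed when $m=1$. It is also open whether the remainder can be made polynomial in $n$, and whether the same regret is attainable with polylogarithmic memory.

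# Appendix

## A Notation and organization of the Appendix

Sections B and C collect algebraic and probabilistic tools, including the proof of Lemma 2. Sections D–F prove the other lemmas, and Sections G and H prove the theorems. An unmarked sum over time runs over $1\le t\le N$.

We repeatedly use the following fact: if $V\succeq\sum_sZ_sZ_s^*$ and $V\succ0$, then the matrix with columns $V^{-1/2}Z_s$ has norm at most one.

## B Linear Systems Theory

### B.1 Growth of the Gramian

**Lemma B.1.** Let $(A,K)$ be controllable, and let $W_L=\sum_{s=0}^{L-1}A^sK\bar RK^*A^{*s}$. For all large $L$, $W_L\succeq c^{-1}I$ and $\det W_L\ge c^{-1}L^\chi$.

*Proof.* The first claim follows from $W_L\succeq W_n\succ0$. For the second, write $A=MJM^{-1}$ in Jordan form. Then
$$nW_L\succeq\sum_{s=0}^{L-n}A^sW_nA^{*s}\succeq c^{-1}M\Big(\sum_{s=0}^{L-n}J^sJ^{*s}\Big)M^*.$$
The inner sum is block diagonal, and each block dominates the identity.

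For a block of size $\kappa$ with eigenvalue $\mu$ of modulus one, keep only the last column of $J^s$. Its entries are $\binom sk\mu^{s-k}$ for $0\le k<\kappa$. The determinant of this block of the sum is thus at least $\det\big[\sum_s\binom sk\binom s{k'}\big]_{k,k'}$. The entries of the last matrix are asymptotic to
$$\frac{L^{k+k'+1}}{k!\,k'!\,(k+k'+1)}.$$
The Hilbert matrix is nonsingular, so the determinant has order $L^{\kappa^2}$. ∎

### B.2 Proof of Lemma 2

Let $C_b$ be row $b$ of $C$. The pair $(F,C)$ is observable. Scan the rows $C_bF^k$ in lexicographic order of $(k,b)$, keeping those that lie outside the span of their predecessors. If $C_bF^k$ is discarded, so is $C_bF^{k+1}$. The kept rows therefore form a basis $\{C_bF^k:k<n_b\}$ with $\sum_bn_b=n$, and
$$C_aF^{n_a}=\sum_{(b,k):(a,b,k)\in\mathcal I}\alpha_{abk}C_bF^k. \tag{9}$$

The recursion $\hat x_{t+1}=F\hat x_t+Ky_t$ holds for every integer $t$. Hence $(\hat y_{t+k})_b$ equals $C_bF^k\hat x_t$ plus a fixed linear function of $y_t,\dots,y_{t+k-1}$. By (9),
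$$(\hat y_{t+n_a})_a-\sum_{b,k}\alpha_{abk}(\hat y_{t+k})_b$$
is a fixed linear function of $y_t,\dots,y_{t+n_a-1}$. Shifting time by $n_a$ gives row $a$ of the claimed identity.

The matrix $I-D_\alpha(0)$ is unit triangular. Suppose that $(I-D_\alpha(z))v=0$ with $z\ne0$ and $v\ne0$, and put $\mu=1/z$. Define $x\in\mathbb C^n$ by $C_bF^kx=\mu^kv_b$ for $k<n_b$. By (9), this equality also holds for $k=n_b$. Thus $Cx=v$, so $x\neq0$. Moreover, every basis row takes the same value on $Fx$ as on $\mu x$. So $\mu$ is an eigenvalue of $F$, and $|z|>1$. ∎

## C Statistical Toolbox

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $Z_t$ be predictable vectors and $V_N=I+\sum Z_tZ_t^*$. Let $\epsilon_t$ be adapted and conditionally centered Gaussian with variance at most $\sigma^2$. For $x>0$, with probability at least $1-e^{-x}$, for all $N$,
$$\Big\|V_N^{-1/2}\sum\epsilon_tZ_t\Big\|^2\le\sigma^2(\log\det V_N+2x).$$

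**Lemma C.2.** Let vectors $v_t$ and symmetric matrices $0\preceq\Gamma_t\preceq I$ be predictable. Let $0<\varepsilon\le\frac12$ and $x>0$. Each of the following holds for all $N$ with probability at least $1-e^{-x}$:
$$2\sum e_t^*v_t\le\varepsilon\sum\|v_t\|^2+2\sigma^2x/\varepsilon, \tag{10}$$
$$\sum e_t^*\Gamma_te_t\le(1+\varepsilon)\sigma^2\sum\operatorname{tr}\Gamma_t+2\sigma^2x/\varepsilon. \tag{11}$$

*Proof.* Let $\lambda=\varepsilon/(2\sigma^2)$. Conditionally on $\mathcal F_{t-1}$, we have $\log\mathbb E\exp(2\lambda e_t^*v_t)\le\lambda\varepsilon\|v_t\|^2$.

Let $s_k\le\sigma^2$ be the eigenvalues of $\bar R^{1/2}\Gamma_t\bar R^{1/2}$. Since $-\log(1-u)\le(1+\varepsilon)u$ on $[0,\varepsilon]$, we also have, conditionally,
$$\log\mathbb E\exp(\lambda e_t^*\Gamma_te_t)=-\tfrac12\sum_k\log(1-2\lambda s_k)\le\lambda(1+\varepsilon)\sigma^2\operatorname{tr}\Gamma_t.$$
Apply Ville's maximal inequality to the two resulting exponential supermartingales. ∎

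**Lemma C.3.** Let $X_1,\dots,X_k\in\mathbb R^d$ be adapted to some filtration. Suppose each is conditionally Gaussian, with any mean and with covariance at least $I$. For $B\ge1$,
$$\mathbb P\Big(\max_i\|X_i\|\le B\ \text{ and }\ \sum_iX_iX_i^*\not\succeq\tfrac k{16}I\Big)\le(9B)^de^{-k/4}.$$

*Proof.* For a unit vector $u$, the conditional mean of $\exp(-(u^*X_i)^2)$ is at most $3^{-1/2}\le e^{-1/2}$. By Markov's inequality, $\sum_i(u^*X_i)^2\le k/4$ has probability at most $e^{-k/4}$.

Take a union bound over a $1/(4B)$-net of the sphere with at most $(9B)^d$ points. If $\max_i\|X_i\|\le B$, the map $u\mapsto(\sum_i(u^*X_i)^2)^{1/2}$ is $B\sqrt k$-Lipschitz. When it is at least $\sqrt k/2$ on the net, it is at least $\sqrt k/4$ on the sphere. ∎

## D Proof of Lemma 1

Gaussian tails and a union bound give $\|e_t\|^2\le c\Lambda_t$ for all $t$, with high probability. We work on this event. Since $\|A^k\|\le c(1+k)^{n-1}$,
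$$\|\hat x_t\|+\|y_t\|\le ct^n\sqrt{\Lambda_t}. \tag{12}$$
Fix an epoch $T/2\le t<T=2^i$. Write $\Lambda=\Lambda_T$, so that $p=i^2\le c\Lambda^2$ and $\Lambda\le c\Lambda_t$.

**Estimation error.** We have $\hat y_s=G_pZ_s+b_s$ with $b_s=CF^p\hat x_{s-p}$. The sequence $\|F^{i^2}\|^22^{(2n+2)i}$ is bounded in $i$. Hence (12) gives
$$\sum_{s\le T}\|b_s\|^2\le c\Lambda/T,\qquad \log\det V_T\le cp\Lambda\le c\Lambda^3.$$
By (4),
$$(\tilde G_t-G_p)V_{t-1}^{1/2}=\Big(\sum_{s<t}(e_s+b_s)Z_s^*-G_p\Big)V_{t-1}^{-1/2}.$$
Apply Lemma C.1 to each coordinate of $e_s$ with $x=\Lambda$, and use $\|G_p\|\le c$. Outside an event of probability $me^{-\ell}/T$, throughout the epoch,
$$\|(\tilde G_t-G_p)V_{t-1}^{1/2}\|^2\le c\Lambda^3,\qquad \|\eta_t\|^2\le c\Lambda^3\lambda_t+2\|b_t\|^2, \tag{13}$$
where $\lambda_t=Z_t^*V_{t-1}^{-1}Z_t$.

**Leverage.** Let $\pi(z)=\det(I-zA)=\prod_{k=1}^n(1-\mu_kz)$. Since $y=(I+zC(I-zA)^{-1}K)e$, the signal $\pi y$ is a moving average of $e$ of order $n$. Up to time $T$, its values have norm at most $c\sqrt\Lambda$.

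For an integer $L\ge1$, define the real polynomial
$$\psi(z)=\prod_{k=1}^n\Big(1-\frac1L\sum_{s=1}^L(\mu_kz)^s\Big)=1-\sum_{s\ge1}\psi_sz^s.$$
The coefficients of each average have $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $L^{-1/2}$. Expanding the product and using Young's convolution inequality gives $\sum_s\psi_s^2\le4^n/L$.

The $k$th factor of $\psi$ equals $(1-\mu_kz)L^{-1}\sum_{s=1}^L\sum_{r=0}^{s-1}(\mu_kz)^r$. So $\psi/\pi$ is a polynomial whose coefficients have $\ell_1$ norm at most $L^n$. It follows that
$$\Big\|Z_t-\sum_s\psi_sZ_{t-s}\Big\|^2\le cpL^{2n}\Lambda,$$
and therefore
$$\lambda_t\le\frac cL+\frac{cL^{2n}\Lambda^3}{\lambda_{\min}(V_{t-1})}. \tag{14}$$

**Part (i).** With $L=1$, (14) gives $\lambda_t\le c\Lambda^3$. Since $1+\lambda_t=\det V_t/\det V_{t-1}$,
$$\sum_{T/2\le t<T}\lambda_t\le(1+\max_t\lambda_t)\sum_{T/2\le t<T}\log(1+\lambda_t)\le c\Lambda^6.$$
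By (13), the epoch contributes at most $c\Lambda^9$ to the sum of the $\|\eta_t\|^2$. Summing over epochs proves (i).

**Persistency of excitation.** We have $e_s=y_s-\sum_{k\ge1}g_ky_{s-k}$. Hence the stack of $e_{rp},\dots,e_{(r-1)p+1}$ equals $\mathcal TZ_{rp+1}$ plus an $\mathcal F_{(r-1)p}$-measurable vector. Here $\mathcal T$ is a unit triangular block Toeplitz matrix with $\|\mathcal T\|\le1+\sum_k\|g_k\|\le c$. Given $\mathcal F_{(r-1)p}$, the vector $Z_{rp+1}$ is therefore Gaussian with covariance at least $c^{-1}I$.

Apply Lemma C.3 to constant multiples of these vectors, for $1\le r\le k=\lfloor T/(4p)\rfloor$. By (12) we may take $\log B\le c\Lambda$. The exceptional probability is at most $\exp(cp\Lambda-k/4)$, which is below $e^{-\ell}/T$ once $T\ge c\ell^2$. For such epochs,
$$V_{t-1}\succeq\frac{T}{cp}I. \tag{15}$$
All exceptional probabilities sum over the epochs to at most $ce^{-\ell}$.

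**Parts (ii) and (iii).** Take $c_1\ge1$ so large that (15) applies whenever $t\ge t_1$. Then (13) gives (ii). With $L=\lceil T^{1/(2n+1)}\rceil$, inequalities (13)–(15) give
$$\|\eta_t\|^2\le c\Lambda_t^8\,t^{-1/(2n+1)}.$$
By (i), $S_t^2\le c\Lambda_t^{10}$. For $t\ge t_1$ we have $\Lambda_t\le2\log t$, so $S_t^2\|\eta_t\|^2\le ct^{-1/(2n+2)}$, with $c$ independent of $c_1$. This is at most $e^{-2\ell}$ if $c_1$ is large enough. ∎

## E Analysis of one candidate

Throughout this section the candidate is good, $\log N\le e^\ell$, and the event of Lemma 1 holds. Any fixed power of $\Lambda_N$ is then at most $e^{c\ell}$.

### E.1 Proof of Lemma 3

Expand $\hat x_t=\sum_{i=1}^n\zeta_{i,t}v_i$ in a Jordan basis of $A$. Set $k_i=k$ if coordinate $i$ is the $k$th from the bottom of a unit-circle block, and set $k_i=\frac12$ otherwise. Then $\mathbb E|\zeta_{i,t}|^2\le ct^{2k_i-1}$. By Gaussian tails, with high probability,
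$$|\zeta_{i,t}|^2\le c\Lambda_tt^{2k_i-1}\qquad\text{for all }i,t.$$
Order the coordinates so that $k_1\ge\dots\ge k_n$, and put $k_i=\frac12$ for $i>n$. Since $\sum_{k=1}^\kappa(2k-1)=\kappa^2$, we have $\sum_i(2k_i-1)=\chi$.

The expression $(B_\beta y+D_\omega h)_t$ involves only lags $s\le n$. Each $y_{t-s}$ or $h_{t-s}$ that occurs equals $CA^{n-s}\hat x_{t-n}$ plus a fixed linear combination of innovations and pilot errors from the times $t-n,\dots,t$. So, for arbitrary $\theta=(\beta,\omega)$ and $t\le N$,
$$(B_\beta y+D_\omega h)_t=\Xi(\theta)\hat x_{t-n}+\Delta_t\theta,\qquad\|\Delta_t\|\le e^{c\ell},$$
where $\Xi$ is a fixed linear map into $\mathbb R^{m\times n}$.

Let $X$ be the vertical stack of $\Phi_1,\dots,\Phi_N$. It has $q\le2nm$ columns. Applying $(I-D_{\hat\alpha})^{-1}$ to the last display gives $X=X_0+\sum_{i=1}^nX_i$. Here $X_0$ comes from $\Delta_t$, and $X_i\theta$ is the filtered version of the signal $\zeta_{i,t-n}\Xi(\theta)v_i$. The filter has bounded gain, and $X_i\theta$ depends on $\theta$ only through $\Xi(\theta)v_i\in\mathbb C^m$. Thus
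$$\|X_0\|\le e^{c\ell}N^{1/2},\qquad \|X_i\|\le e^{c\ell}N^{k_i},\qquad \operatorname{rank}X_i\le m\quad(1\le i\le n).$$

Let $s_r$ be the $r$th largest singular value of $X$, and let $i=\lceil r/m\rceil$. The sum of those $X_{i'}$ with $1\le i'<i$ has rank less than $r$. Subtracting it from $X$ shows that $s_r\le e^{c\ell}N^{k_i}$. Therefore
$$\log\det U_N=\sum_{r=1}^q\log(1+s_r^2)\le c\ell+\sum_{r=1}^q2k_{\lceil r/m\rceil}\log N\le c\ell+(q+m\chi)\log N.\qquad∎$$

### E.2 Proof of Lemma 4

Define the predictable quantities
$$\theta_{t-1}=U_{t-1}^{-1}\sum_{s<t}\Phi_s^*y_s,\qquad d_t=\Phi_t\theta_{t-1}-\hat y_t,\qquad \Gamma_t=\Phi_tU_t^{-1}\Phi_t^*.$$
We have $0\preceq\Gamma_t\prec I$ and $\det(I-\Gamma_t)=\det U_{t-1}/\det U_t$. Hence
$$\sum\operatorname{tr}\Gamma_t\le\log\det U_N. \tag{16}$$

Below we use (10) three times and (11) once. We require them with $x=2\ell$ for every $\varepsilon=1/k$ with integer $2\le k\le3e^\ell$. By a union bound, they all hold with high probability.

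**Weighted error.** Let $J_t=\min_\theta\{\|\theta\|^2+\sum_{s\le t}\|y_s-\Phi_s\theta\|^2\}$. Completing the square gives
$$J_t-J_{t-1}=\min_v\big\{v^*U_{t-1}v+\|e_t-d_t-\Phi_tv\|^2\big\}=(e_t-d_t)^*(I-\Gamma_t)(e_t-d_t).$$
By (7), $J_N\le\|\theta_\star\|^2+\sum\|e_t+\xi_t\|^2$. Writing $\mathcal D=\sum d_t^*(I-\Gamma_t)d_t$, we obtain
$$\mathcal D\le\|\theta_\star\|^2+\sum e_t^*\Gamma_te_t+2\sum e_t^*(I-\Gamma_t)d_t+2\sum e_t^*\xi_t+\sum\|\xi_t\|^2.$$
The process $\xi_t$ is predictable, and $(I-\Gamma_t)^2\preceq I-\Gamma_t$. So (8), (10), (11) and (16) yield
$$(1-\varepsilon)\mathcal D\le(1+\varepsilon)\sigma^2\log\det U_N+c\ell/\varepsilon. \tag{17}$$

**Prediction error.** Equation (6) can be written as $f_t-\hat y_t=(I-\Gamma_t)d_t+\Gamma_t\eta_t$. Convexity of the square, applied in an eigenbasis of $\Gamma_t$, gives
$$\|f_t-\hat y_t\|^2\le d_t^*(I-\Gamma_t)d_t+\eta_t^*\Gamma_t\eta_t.$$
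For $t\ge\tau$, Lemma 1(iii) places $\hat y_t$ in the ball onto which $f_t$ is projected. Projection therefore does not increase the error. By Lemma 1(iii), (16) and Lemma 3,
$$\sum_{t=\tau}^N\|\bar f_t-\hat y_t\|^2\le\mathcal D+e^{-2\ell}\log\det U_N\le\mathcal D+c.$$

**Regret.** Apply (10) with $v_t=(\hat y_t-\bar f_t)\mathbf 1_{t\ge\tau}$. The sum in the lemma is then at most $(1+\varepsilon)(\mathcal D+c)+c\ell/\varepsilon$. By (17) and Lemma 3, this is at most
$$(1+7\varepsilon)\sigma^2\nu\log N+c\ell/\varepsilon.$$
Choose $k=1+\lceil\sqrt{(\log N)/\ell}\,\rceil$, which lies in the permitted range. ∎

## F Proof of Lemma 5

All projected predictions, and hence $\tilde y_t$, lie within $1/S_t$ of $h_t$. Thus $\|y_t-\tilde y_t\|\le2S_{t+1}$, and $|r_t^i|\le4$ for every active candidate $i$. Since $\gamma_i\le\frac18$, the weights stay positive.

The definition of $\tilde y_t$ gives $\sum_i\gamma_iw_t^ir_t^i=0$, so the update preserves total weight. The initial weights sum to one, and therefore $w_{N+1}^j\le1$.

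In the rest of this proof, sums run over $j\le t\le N$. From $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ we get
$$\sum r_t^j\le\gamma_j^{-1}\log(j(j+1))+\gamma_j\sum(r_t^j)^2.$$
Let $u_t=\bar f_t^j-\tilde y_t$, so that $\|u_t\|\le2/S_t\le2$. The summand in the lemma is $2(y_t-\tilde y_t)^*u_t-\|u_t\|^2$. Moreover,
$$|(y_t-\tilde y_t)^*u_t-r_t^j|\le\Big(1-\frac{S_t}{S_{t+1}}\Big)\frac{4S_{t+1}}{S_t}\le4(S_{t+1}-S_t).$$
The sum in the lemma is consequently at most
$$\frac{2\log(j(j+1))}{\gamma_j}+8S_{N+1}+2\gamma_j\sum(r_t^j)^2-\sum\|u_t\|^2. \tag{18}$$

By Lemma 1, $\sum_{t<t_1}\|\eta_t\|^2\le c\ell^{10}$, and $\|\eta_t\|\le1$ for $t\ge t_1$. Together with the bound on $e_t$, this gives $S_{N+1}\le c\sqrt{\log N}+c\ell^5$.

Next, $y_t-\tilde y_t=e_t-\eta_t+(h_t-\tilde y_t)$, so
$$(r_t^j)^2\le3(e_t^*u_t)^2+3\|\eta_t\|^2\|u_t\|^2+3\|u_t\|^2.$$
Apply (11) to the matrices $\frac14u_tu_t^*\mathbf 1_{t\ge j}$, with $\varepsilon=\frac12$ and $x=\ell$. With high probability,
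$$\sum(r_t^j)^2\le\big(\tfrac92\sigma^2+6\big)\sum\|u_t\|^2+c\ell^{10}.$$
By the condition on $\gamma_j$, the last two terms of (18) total at most $c\ell^{10}$. ∎

## G Proof of Theorem 1

Fix a rate $\gamma=2^{-k-3}\le1/(9\sigma^2+12)$. Let $j_0$ be the first index of a candidate with $\mathbf n=0$ and this rate. It depends only on the system.

Fix an integer $\ell\ge1$. Rounding $\alpha$ gives a good candidate with rate $\gamma$ and a description of at most $c\ell$ bits. By padding the description, we find an index $j_1$ of this candidate with
$$\max\{j_0,t_1\}<j_1\le e^{c\ell}.$$
This index is deterministic. Let $\log N\le e^\ell$, and split the rounds up to $N$ into three ranges, some possibly empty.

**Rounds $t<j_0$.** Each contributes at most $3(\|e_t\|^2+\|\eta_t\|^2+1)$ to the regret. By Lemma 1, the total is at most $c\ell^{10}$.

**Rounds $j_0\le t<j_1$.** By Lemma 5 for $j_0$, the loss of the algorithm exceeds that of the pilot by at most $c\ell^{10}$. The regret of the pilot is the sum of $\|\eta_t\|^2-2e_t^*\eta_t$ over these rounds. By Lemma 1(i) and (10), it is also at most $c\ell^{10}$.

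**Rounds $t\ge j_1$.** Apply Lemma 5 for $j_1$, and Lemma 4 with $\tau=j_1$.

Adding the three bounds, with probability at least $1-ce^{-\ell}$,
$$\mathcal R_N\le\sigma^2\nu\log N+c\sqrt{\ell\log N}+c\ell^{10}\qquad\text{whenever }\log N\le e^\ell. \tag{19}$$
For a large enough constant $\ell_0$, the failure probabilities over all integers $\ell\ge\ell_0+\log(1/\delta)$ sum to at most $\delta$. Given $N\ge3$, use (19) with $\ell=\lceil\ell_0+\ell_N\rceil\le c\ell_N$. The almost sure statement follows by letting $\delta\to0$. ∎

## H Proof of Theorem 2

In this section $N$ ranges over powers of two. *Eventually* means almost surely for all large such $N$.

**Lemma H.1.** Consider systems (3) with $\bar R=\sigma^2I$ that depend continuously on a parameter $\vartheta$ in a Borel set $\Theta\subset\mathbb R^d$. Let $\mathcal S_N\subset\mathbb R^d$ be sets for which membership is jointly measurable in $(\vartheta,y_1,\dots,y_N)$, and let $v_N>0$ be deterministic. Suppose that under each $\vartheta$, eventually $\vartheta\in\mathcal S_N$ and $\operatorname{vol}\mathcal S_N\le v_N$. Then for every predictor and almost every $\vartheta$, eventually
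$$\inf_{t\ge N}\mathcal R_t\ge2\sigma^2\log\frac1{v_N\log^2N}.$$

*Proof.* Let $\mathbb Q$ be the law under which $y_t$, given the past, is $\mathcal N(\tilde y_t,\sigma^2I)$. It does not depend on $\vartheta$. On $\mathcal F_t$,
$$d\mathbb P_\vartheta/d\mathbb Q=\exp(\mathcal R_t/2\sigma^2).$$
Let $E=\{\vartheta\in\mathcal S_N,\ \operatorname{vol}\mathcal S_N\le v_N\}\in\mathcal F_N$. Let $\tau$ be the first $t\ge N$ at which $\mathcal R_t$ is below the claimed bound. Changing measure on each event $E\cap\{\tau=t\}$ and summing over $t$ gives
$$\mathbb P_\vartheta(E,\ \tau<\infty)\le\frac{\mathbb Q(E)}{v_N\log^2N}.$$
By Tonelli's theorem, the integral of the right side over $\vartheta$ is at most $1/\log^2N$. This is summable over powers of two. So for almost every $\vartheta$ the left side is summable, and the Borel–Cantelli lemma applies. ∎

In particular, if eventually $\operatorname{vol}\mathcal S_N\le N^{-\mu/2+\varepsilon}$ for every $\varepsilon>0$, then the family forces $\mu$.

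We build the sets $\mathcal S_N$ from the pilot. Almost surely the event of Lemma 1 holds for some integer $\ell$. Write $\tilde g_k$ for the blocks of $\tilde G_N$. Then eventually
$$\max_{k\le2n}\|\tilde g_k-g_k\|\le\frac{\log^3N}{\sqrt N},\qquad \sum\|\eta_t\|^2=O(\log^{10}N),\qquad \sum\|e_t\|^2=O(N\log N). \tag{20}$$

### H.1 Stable systems

The linear-in-$A$ change of variables $(A,K,C)\mapsto(F,K,C)$ preserves volume. For almost every triple, the $n$-block observability matrix $\mathcal O$ of $(F,C)$ and the $n$-block controllability matrix $\mathcal C$ of $(F,K)$ have rank $n$. We claim that at such a triple, the differential of $(F,K,C)\mapsto(g_1,\dots,g_{2n})$ has rank at least $2nm$.

Along a tangent vector in its kernel, the derivatives of $\mathcal O\mathcal C$ and $\mathcal OF\mathcal C$ vanish. Suppose that also $\mathcal O^\dagger\dot{\mathcal O}=0$, where $\dagger$ denotes the pseudoinverse. Then $\dot{\mathcal O}\mathcal C+\mathcal O\dot{\mathcal C}=0$ gives $\dot{\mathcal C}=0$, and hence $\dot{\mathcal O}=0$. It follows that $\dot K$, $\dot C$ and $\dot F$ vanish. The kernel thus embeds into the $n\times n$ matrices. As the domain has dimension $n^2+2nm$, the claim follows.

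By the inverse function theorem, $2nm$ entries of $(g_1,\dots,g_{2n})$ extend to a smooth coordinate system near the triple. For a small enough neighborhood $\Theta$, the set
$$\mathcal S_N=\Big\{\vartheta\in\Theta:\max_{k\le2n}\|g_k(\vartheta)-\tilde g_k\|\le N^{-1/2}\log^3N\Big\}$$
therefore has volume at most $N^{-nm+o(1)}$. By (20), it eventually contains the true parameter. Countably many such neighborhoods cover almost every triple, so Lemma H.1 proves (a).

### H.2 Non-explosive systems

We estimate $K$, the state and $C^{(2)}$ in turn, using only the data, $A$ and $C^{(1)}$. Let $\mathcal O_1$ be the $n$-block observability matrix of $(A,C^{(1)})$. Superscripts $(1)$ and $(2)$ select the corresponding outputs.

**The gain.** As formal power series,
$$I+\sum_{k\ge1}CA^{k-1}Kz^k=\Big(I-\sum_{k\ge1}g_kz^k\Big)^{-1}.$$
So $\mathcal O_1K$, and hence $K$, is a known polynomial function of $g_1,\dots,g_n$. Substituting the $\tilde g_k$ gives an estimate $\check K$. By (20), eventually $K$ lies in the ball $\mathcal B_N$ of radius $N^{-1/2}\log^4N$ about $\check K$. This ball has volume $N^{-nm/2+o(1)}$.

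**The state.** For $0\le k<n$,
$$C^{(1)}A^k\hat x_t=\hat y^{(1)}_{t+k}-\sum_{s=0}^{k-1}C^{(1)}A^{k-1-s}Ke_{t+s}.$$
On the right, replace $\hat y$, $e$ and $K$ by $h$, $y-h$ and $\check K$. Stack over $k$ and apply $\mathcal O_1^\dagger$. This defines $\check x_t$ for $t\le N-n$, and
$$\sum_{t\le N-n}\|\check x_t-\hat x_t\|^2=O\Big(\sum\|\eta_t\|^2+\|\check K-K\|^2\sum\|e_t\|^2\Big)=O(\log^{10}N). \tag{21}$$

**Excitation of the state.** Let $L=\lfloor N/\log^2N\rfloor$ and $k=\lfloor(N-n)/L\rfloor-1$, so that $k\sim\log^2N$. For each $1\le r\le L$, consider the vectors $W_L^{-1/2}\hat x_{r+iL}$, $1\le i\le k$, in the filtration $(\mathcal F_{r+iL-1})_i$. They are conditionally Gaussian with identity covariance. By (12) and Lemma B.1, eventually their norms are all at most $B=N^{n+1}$.

Apply Lemma C.3 for each $r$. The total exceptional probability $L(9B)^ne^{-k/4}$ is summable in $N$. Hence eventually
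$$\sum_{t\le N-n}\hat x_t\hat x_t^*\succeq\frac{Lk}{16}W_L\succeq\frac N{32}W_L.$$
Put $\check V=\sum_{t\le N-n}\check x_t\check x_t^*$. By (21) and Lemma B.1, eventually
$$\check V\succeq\frac N{64}W_L-O(\log^{10}N)I\succeq\frac N{128}W_L,\qquad \det\check V\ge N^{n+\chi-o(1)}.$$

**The output matrix.** By (20) and (21), eventually $C^{(2)}$ belongs to
$$\mathcal E_N=\Big\{M\in\mathbb R^{m_2\times n}:\sum_{t\le N-n}\|h_t^{(2)}-M\check x_t\|^2\le\log^{11}N\Big\}.$$
This is an ellipsoid with quadratic form $M\mapsto\operatorname{tr}(M\check VM^*)$. Its volume is at most
$$N^{o(1)}(\det\check V)^{-m_2/2}\le N^{-m_2(n+\chi)/2+o(1)}.$$
Lemma H.1 with $\mathcal S_N=\mathcal B_N\times\mathcal E_N$ proves (b).

**Independent noises.** For (c), let $P$ solve (2) for the given system. Keep $A$, $C^{(1)}$ and $P$ fixed, vary $C^{(2)}$, and define
$$K=\sigma^{-2}APC^*,\qquad R=\sigma^2I-CPC^*,\qquad Q=P-APA^*+\sigma^2KK^*.$$
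These matrices satisfy (2) with $\bar R=\sigma^2I$. By continuity, in a neighborhood of the given $C^{(2)}$ we still have $Q,R\succ0$, $\rho(F)<1$ and $(A,K)$ controllable. Lemma H.1 with $\mathcal S_N=\mathcal E_N$ proves (c). ∎
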